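# The Computational Resolution Limit of Projection onto Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to resolve $n$ point sources in $\mathbb R^k$ from noisy Fourier data with cutoff frequency $\Omega$ is to restrict the data to lines through the origin and to treat each line as a separate one-dimensional problem. The known guarantees for this strategy lose powers of $n$. We ask how much of the loss remains when the best line may be chosen for each configuration.

Let $S$ be the signal-to-noise ratio. In a fixed dimension $k\ge2$, we prove that the worst-case separation needed for some line to reveal the source number has exact order $\Omega^{-1}n^{1-1/k}S^{-1/(2n-2)}$, provided that $\log S\ge C_k\sqrt n\log n$ if $k\ge3$, and $\log S\ge Cn$ if $k=2$. For sources placed anywhere in the plane, we determine this separation for every $S\ge400$. Up to a factor $n^{o(1)}$, it is
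$$\frac1\Omega\Big(\frac{n^{3/2}}{\log^2S}+n^{1/2}\Big)S^{-\frac1{2n-2}}.$$
The same results hold for recovering the projected support, with $2n-1$ in place of $2n-2$. The planar upper bound uses the incidence estimate of Guth, Solomon and Wang and the two-ends Furstenberg inequality of Wang and Wu.

## 1. Introduction

The distance at which point sources can be told apart from band-limited data depends on the noise and on the number of sources. The quantitative study of this dependence for many sources goes back to Donoho [2]. In dimension one, Liu and Zhang [11] showed that the separation needed to detect the number $n$ of sources has order $\Omega^{-1}S^{-1/(2n-2)}$. The separation needed to recover their support has order $\Omega^{-1}S^{-1/(2n-1)}$. They called these quantities computational resolution limits.

In [12] they extended the theory to $\mathbb R^k$ by projecting onto smaller and smaller subspaces until a line is reached. Their algorithms also work on one line at a time. For number detection, their bound exceeds the one-dimensional one by a factor of order $n^{2\xi(k-1)}$, where $\xi(m)=\sum_{j\le m}1/j$. They attributed this factor to the projections and conjectured that it is absent from the true limit. Random projections were used in the plane by Chen and Moitra [1], and convex recovery from radial lines was studied by Dossal, Duval and Poon [3].

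Later improvements came from avoiding projections. Liu and Ammari [10] reduced the factor to $O(n)$ in the plane, and Huang, Li and Liu [7] reduced it to $O_k(n)$ in every dimension. For the related problem of Gaussian mixtures, Gassiat and Naulet [5] obtained a bound that is free of the dimension.

These works leave open whether the loss in [12] comes from the analysis or from the strategy. This paper studies the following question, which to our knowledge has not been considered. *How far apart must the sources be for at least one line to resolve them?*

In fixed dimension and at high signal-to-noise ratio (SNR), we show that the unavoidable loss has order exactly $n^{1-1/k}$. Here high SNR means $\log S\gtrsim\sqrt n\log n$ for $k\ge3$ and $\log S\gtrsim n$ for $k=2$. For unconfined sources in the plane and all $S\ge400$, we show that the loss is $n^{3/2}/\log^2S+n^{1/2}$, up to a factor $n^{o(1)}$.

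The term $n^{3/2}/\log^2S$ has a geometric explanation. A line fails when $r\approx\log S$ sources project into an interval of length about $r/\Omega$. One must therefore decide how thin a strip containing $r$ points of a 1-separated planar set can be in every direction at once. We prove that the critical width is $r^3n^{-3/2+o(1)}$ for $r\le c\sqrt{n/\log n}$. Counting pairs of points gives only $r^2n^{-3/2}$. The third power is the one in the Szemerédi–Trotter theorem [17]. Its proof uses the incidence estimates of [6] and [18], the second of which rests on the solution of the Furstenberg set problem [16].

### 1.1 Organization of the paper

Section 2 states the main results, and Section 3 proves them. Section 4 shows that singular value thresholding on random lines attains the number detection bounds. Section 5 contains the one-dimensional and geometric lemmas.

## 2. Main results on the resolution limit of projection onto lines

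Let $n\ge2$ and $k\ge2$, and consider
$$\mu=\sum_{j=1}^na_j\delta_{y_j},\qquad y_j\in\mathbb R^k,\quad a_j\in\mathbb C,\quad |a_j|\ge m_{\min},\qquad d_{\min}=\min_{p\ne j}|y_p-y_j|.$$
The measurement is
$$\mathbf Y(\omega)=\mathcal F\mu(\omega)+\mathbf W(\omega)=\sum_{j=1}^na_je^{iy_j\cdot\omega}+\mathbf W(\omega),\qquad|\omega|\le\Omega,$$
where $\sup|\mathbf W|<\sigma$. We put $S=m_{\min}/\sigma$. The sources may lie anywhere in $\mathbb R^k$; confined sources are discussed in Section 2.3.

For a unit vector $v$, the function $\mathbf Y_v(t)=\mathbf Y(tv)$, $|t|\le\Omega$, is a measurement of the projected measure $\mu_v=\sum_ja_j\delta_{v\cdot y_j}$. Following [11], a discrete measure $\hat\mu$ on $\mathbb R$ is called *$\sigma$-admissible* for $\mathbf Y_v$ if $\sup_{|t|\le\Omega}|\mathcal F\hat\mu(t)-\mathbf Y_v(t)|<\sigma$.

Sets of unit vectors are measured by the uniform probability on the sphere. Positive constants $c,C$ depend only on their subscripts and may change from line to line.

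### 2.1 Resolution limit for number detection

**Definition 2.1.** A unit vector $v$ *counts* the sources if every $\sigma$-admissible measure for $\mathbf Y_v$ has at least $n$ atoms. The limit $\mathcal D^{\rm line}_{k,num}$ is the infimum of all $d$ such that, for every $\mu$ with $d_{\min}\ge d$ and every measurement of $\mu$, some unit vector counts the sources.

The vector may depend on both $\mu$ and the noise, so the definition grants the best possible choice of line.

**Theorem 2.2.** In each of the following cases, at least half of all unit vectors count the sources.

(i) The SNR satisfies $\log S\ge C_k\sqrt n\log n$ if $k\ge3$, or $\log S\ge Cn$ if $k=2$, and
$$d_{\min}\ge\frac{C_k}{\Omega}\,n^{1-\frac1k}\,S^{-\frac1{2n-2}}.$$

(ii) We have $k=2$, $S\ge400$, $0<\varepsilon<1$, and
$$d_{\min}\ge\frac{C_\varepsilon n^\varepsilon}{\Omega}\Big(\frac{n^{3/2}}{\log^2S}+n^{1/2}\Big)S^{-\frac1{2n-2}}.$$

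The first bound is sharp up to its constant, and the second up to a factor $n^{o(1)}$.

**Proposition 2.3.** In each of the following cases there is a measure $\mu$, with all amplitudes equal to $m_{\min}$ and with the stated separation, such that no unit vector counts the sources when $\mathbf W=0$.

(i) For $k\ge2$ and $S>1$,
$$d_{\min}\ge\frac{1}{6\sqrt k\,\Omega}\,n^{1-\frac1k}\,S^{-\frac1{2n-2}}.$$

(ii) For $k=2$ and $S\ge400$,
$$d_{\min}\ge\frac c\Omega\Big(\frac{n^{3/2}}{(\log n)^{3/2}\log^2S}+n^{1/2}\Big)S^{-\frac1{2n-2}}.$$

Consequently, uniformly in $S\ge400$,
$$\mathcal D^{\rm line}_{2,num}=\frac{n^{o(1)}}{\Omega}\Big(\frac{n^{3/2}}{\log^2S}+n^{1/2}\Big)S^{-\frac1{2n-2}}.$$
Up to the factor $n^{o(1)}$, the planar limit has three regimes. It decreases like $\log^{-2}S$ until $\log S\approx\sqrt n$. It then stays at $\sqrt n/\Omega$ until $\log S\approx n$. After that it decreases at the one-dimensional rate.

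### 2.2 Resolution limit for stable support recovery

**Definition 2.4.** Let $g$ be the smallest gap between the numbers $v\cdot y_j$. The vector $v$ *locates* the sources if $g>0$ and every $\sigma$-admissible measure for $\mathbf Y_v$ with at most $n$ atoms has an atom in each interval $(v\cdot y_j-g/2,\ v\cdot y_j+g/2)$. The limit $\mathcal D^{\rm line}_{k,supp}$ is defined as in Definition 2.1, with "locates" in place of "counts".

A vector that locates the sources also counts them.

**Theorem 2.5.** Theorem 2.2 holds with "locate" in place of "count" and $S^{-1/(2n-1)}$ in place of $S^{-1/(2n-2)}$, under the same conditions on $k$, $S$ and $\varepsilon$.

**Proposition 2.6.** Proposition 2.3 holds with the same two replacements.

### 2.3 Remarks on the scope of the results

**Confined sources.** In [12] the sources lie in a ball of radius $(n-1)\pi/(2\Omega)$. With that restriction, the two limits have orders $\Omega^{-1}n^{1-1/k}S^{-1/(2n-2)}$ and $\Omega^{-1}n^{1-1/k}S^{-1/(2n-1)}$ for all $S>1$, with constants depending on $k$. Indeed, the examples in part (i) of the propositions fit in this ball. If the SNR condition of Theorem 2.2(i) fails, the powers of $S$ are bounded below. The upper bound then holds trivially, because $n$ points in the ball cannot have separation above $C_kn^{1-1/k}/\Omega$.

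**Methods covered.** The lower bounds apply to methods that draw a conclusion from each line separately. They do not apply to a joint fit of several lines. In particular, they do not contradict the conjecture in [12], but they show that it cannot be proved by reduction to a single line.

**Low SNR in higher dimensions.** For $k\ge3$ and $\log S$ below order $\sqrt n\log n$, we do not determine the unconfined limits. Some condition on $S$ is necessary in Theorem 2.2(i). The planar example still defeats every line when it is embedded in $\mathbb R^k$, and for $\log S\le n^{1/4}$ its separation exceeds $n^{1-1/k}/\Omega$ by a power of $n$.

## 3. Proof of main results

By scaling, we assume $\Omega=m_{\min}=1$, so that $\sigma=1/S$. We write $L=\log S$.

For real numbers $x_1,\dots,x_n$, let $w_r$ be the length of the shortest interval containing $r+1$ of them, counted with multiplicity. Thus $w_1$ is the smallest gap, and we set $w_n=\infty$. Let $L^2(I)$ be taken with respect to the uniform probability measure on $I=[-\frac14,\frac14]$, and put
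$$\kappa=\min_{\|c\|_2=1}\Big\|\sum_{j=1}^nc_je^{ix_jt}\Big\|^2_{L^2(I)}.$$
We apply this notation to $x_j=v\cdot y_j$. For a general set $X\subset\mathbb R^k$, we write $w_r(X,v)$ for the value of $w_r$ for its projection. If $d_{\min}\ge d$, then $X=\{y_j/d\}$ is 1-separated and $w_r=d\,w_r(X,v)$.

By Lemma 5.1, $v$ counts the sources if
$$\kappa\ge2/S,\tag{3.1}$$
and locates them if
$$\kappa\min(1,w_1)\ge200/S.\tag{3.2}$$
If $w_1\ge n^{-2}$ and $w_r\ge16\pi r$, Lemma 5.2 gives $\kappa^{-1}\le16n2^r(16\pi n^3)^{4r}$. Hence there is an absolute constant $B$ such that (3.2) holds whenever, for some $1\le r\le n$,
$$w_1\ge n^{-2},\qquad w_r\ge16\pi r,\qquad L\ge Br\log n.\tag{3.3}$$

Finally, by Lemma 5.4, a set $G$ of unit vectors of measure at least $3/4$ satisfies
$$w_1\ge c_kd\,n^{-2+1/k},\qquad w_r\ge c_kd\,n^{1/k}(r/n)^3\quad(1\le r<n).\tag{3.4}$$

### 3.1 Proofs of results for number detection

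**Proof of Theorem 2.2.**

*Case 1: $L\ge B_kn$, with $B_k$ chosen below.* Let $d=\theta n^{1-1/k}$ with $0<\theta\le1$, and let $v\in G$. The $r$-th nearest neighbour of any $x_j$ is at distance at least $w_r/2\ge c_k\theta n(r/n)^3$. We apply Lemma 5.2 with its parameter equal to $n$, and use $\prod_{r<n}(n/r)\le e^n$. Since also $w_1\ge c_k\theta/n$, we obtain, for some $0<b_k<1$,
$$\kappa\ge(b_k\theta)^{2n-2},\qquad\kappa\min(1,w_1)\ge(b_k\theta)^{2n-1}.\tag{3.5}$$
Put $B_k=2\log(200/b_k)$, so that $(200/b_k)S^{-1/(2n-1)}\le1$. Then $\theta=(200/b_k)S^{-1/(2n-2)}$ is at most one and gives (3.1). This proves (i) and (ii) in Case 1, and hence (i) for $k=2$.

In the remaining cases $L<B_kn$, so both $S^{-1/(2n-2)}$ and $S^{-1/(2n-1)}$ lie in $[e^{-B_k},1]$. We may therefore ignore these factors. We shall verify the stronger condition (3.2).

*Case 2: $k\ge3$ and $L<B_kn$.* By Lemma 5.5, there is an integer $r\le\min(n,C_k\sqrt n)$ such that $w_r\ge d\,n^{-1/2+1/k}$ on a set of measure at least $3/4$. Take $d=C_kn^{1-1/k}$ with a large constant. On the intersection of this set with $G$, the first two conditions of (3.3) hold. The third follows from the assumption $L\ge C_k\sqrt n\log n$.

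*Case 3: $k=2$ and $L<B_2n$.* Let $n_0$ be given by Lemma 5.6 for the exponent $\varepsilon/2$.

Suppose first that $n<n_0$ or $L<B\log n$. Then $L^2\le C_\varepsilon n^\varepsilon$, so it suffices to treat $d=Cn^{3/2}$. For $v\in G$ we have $w_1\ge8\pi$, and (5.1) gives $\kappa\ge1/2$. As $S\ge400$, (3.2) holds.

Otherwise, put
$$r=\Big\lfloor\min\Big(\sqrt n,\frac L{B\log n}\Big)\Big\rfloor\ge1,\qquad d=\frac{Cn^{3/2+\varepsilon/2}}{r^2}\le C_\varepsilon n^\varepsilon\Big(\frac{n^{3/2}}{L^2}+n^{1/2}\Big).$$
By Lemma 5.6, $w_r\ge16\pi r$ on a set of measure at least $3/4$. On its intersection with $G$, all three conditions of (3.3) hold. ∎

**Proof of Proposition 2.3.** If two projections coincide, then $\mu_v$ is itself admissible and has fewer than $n$ atoms. We may thus assume that the projections are distinct.

(i) Put $m=2n-2$ and $\ell=nS^{-1/m}/6$. Take $n$ points of the grid $d\{1,\dots,\lceil n^{1/k}\rceil\}^k$, where $d=\ell/(\sqrt k\,n^{1/k})$. This set has diameter at most $\ell$. For every $v$, Lemma 5.3(b) gives a measure with $n-1$ atoms whose Fourier transform differs from that of $\mu_v$ on $[-1,1]$ by at most
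$$(2e\ell/m)^m<1/S.\tag{3.6}$$
This measure is admissible.

(ii) Put $r=\lfloor L\rfloor+1\le2L$. If $r$ exceeds the bound $c\sqrt{n/\log n}$ of Lemma 5.7, then $n^{3/2}(\log n)^{-3/2}L^{-2}\le C\sqrt n$, and (i) suffices.

Otherwise, dilate the set of Lemma 5.7 by $d=c(n/\log n)^{3/2}r^{-2}$, with $c$ so small that $w_r\le r/e^2$ for all $v$. Lemma 5.3(a) gives a measure with fewer than $n$ atoms and error at most $(r/e^2)^r/r!\le e^{-r}<1/S$. Of this example and the one in (i), take the one with the larger separation. ∎

### 3.2 Proofs of results for support recovery

**Proof of Theorem 2.5.** In Case 1 above, take $\theta=(200/b_k)S^{-1/(2n-1)}\le1$. The second inequality in (3.5) gives (3.2). In Cases 2 and 3, (3.2) has already been verified. ∎

**Proof of Proposition 2.6.** For (i), use the same grid with $m=2n-1$. By Lemma 5.3(c) and (3.6), there is an admissible measure with $n$ atoms, one of which is at distance at least $\ell\ge g$ from every $x_j$. The other $n-1$ atoms cannot meet all $n$ intervals of Definition 2.4.

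For (ii), combine this grid with the dilated set of Lemma 5.7 as before. No vector counts that set, so none locates it. ∎

## 4. Number detection by singular value thresholding on random lines

We keep the normalization of Section 3 and assume that the noise is Borel measurable. Let $H_v$ be the operator on $L^2(I)$ with kernel $\mathbf Y_v(t+t')$. The following is a continuous version of the thresholding algorithms in [11, 12].

**Algorithm.** Draw $q$ independent uniform unit vectors. For each of them, count the singular values of $H_v$ that exceed $\sigma$. Return the largest count.

The noise contributes an operator of norm less than $\sigma$. The noiseless part is $U\operatorname{diag}(a_j)U^T$, where $Uc=\sum_jc_je^{ix_jt}$. It has rank at most $n$, and its $n$-th singular value is at least $\kappa$. The count is therefore never larger than $n$, and it equals $n$ under (3.1).

Section 3 establishes (3.1) for at least half of all $v$. Thus, under the hypotheses of Theorem 2.2, the algorithm returns $n$ with probability at least $1-2^{-q}$.

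Conversely, the count never exceeds the number of atoms of an admissible measure. On the examples of Proposition 2.3 it is less than $n$ on every line. The same reasoning applies to the Hankel matrices used in [12], however many lines are swept.

## 5. Appendix

### 5.1 One-dimensional estimates

We use the inequality of Montgomery and Vaughan [15]. If the $x_j$ are $g$-separated and $J$ is an interval, then
$$\frac1{|J|}\int_J\Big|\sum_jc_je^{ix_jt}\Big|^2dt\ge\Big(1-\frac{2\pi}{g|J|}\Big)\sum_j|c_j|^2.\tag{5.1}$$
The next two lemmas adapt known arguments to unconfined sources. The first is a matrix pencil perturbation argument, as in [14]. The second uses localized Lagrange interpolants, as in [8, 9].

**Lemma 5.1.** Under (3.1), $v$ counts the sources. Under (3.2), $v$ locates them.

*Proof.* Using the dual basis of the exponentials, choose $\phi_j\in L^2(I)$ such that $f_j(x)=2\int_I\phi_j(t)e^{ixt}dt$ satisfies $f_j(x_p)=\delta_{jp}$, and $\|\sum_ju_j\phi_j\|\le\kappa^{-1/2}\|u\|_2$ for all $u$.

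Let $h$ be the Fourier transform of a measure on $[0,\frac12]$ of total variation one. Define the matrix $M_h(\nu)=(\int hf_jf_p\,d\nu)_{j,p}$. If $\hat\mu$ is admissible, then $\sup_{[-1,1]}|\mathcal F(\hat\mu-\mu_v)|<2\sigma$. Writing $h$ and the $f_j$ as Fourier integrals in the bilinear form of $M_h$, we get
$$\|M_h(\hat\mu)-\operatorname{diag}(a_jh(x_j))\|<\beta:=2\sigma/\kappa.$$
Take $h=1$. Under (3.1) we have $\beta\le1$, so $M_1(\hat\mu)$ is invertible. Its rank is at most the number of atoms of $\hat\mu$, which proves the first claim.

Now assume (3.2), so that $100\beta\le\min(1,g)$. Let $\hat\mu$ have exactly $n$ atoms $\hat x_q$. Fix $j$ and take $h(x)=2\int_0^{1/2}e^{is(x-x_j)}ds$. With $u=x-x_j$, we have $|\operatorname{Im}h|\ge|u|/\pi^2$ for $|u|\le2\pi$, and $|h|\le2/\pi$ otherwise. Hence
$$|1-h(x)|\ge\tfrac1{10}\min(1,|x-x_j|).\tag{5.2}$$

Let $V=(f_p(\hat x_q))_{q,p}$, which is invertible because $M_1(\hat\mu)$ is. Then
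$$Z:=M_1(\hat\mu)^{-1}M_h(\hat\mu)=V^{-1}\operatorname{diag}(h(\hat x_q))V.$$
Also $Z=(\mathrm{Id}+E_1)^{-1}(D+E_2)$, where $D=\operatorname{diag}(h(x_p))$ and $\|E_1\|,\|E_2\|\le\beta$. Therefore $\|Z-D\|\le4\beta$.

By (5.2), the eigenvalue $1$ of $D$ is at distance at least $10\beta$ from the others. The Bauer–Fike theorem and continuity along the segment from $D$ to $Z$ show that $Z$ has an eigenvalue $h(\hat x_q)$ within $4\beta$ of $1$. By (5.2) again, $|\hat x_q-x_j|\le40\beta<g/2$. ∎

**Lemma 5.2.** Let $x_1<\dots<x_n$, $1\le r\le n$, and $w_r\ge16\pi r$. Then
$$\kappa^{-1}\le16n\,2^r\max_j\prod_{p\ne j}\max\Big(1,\frac{16\pi r}{|x_p-x_j|}\Big)^2,$$
and at most $2r$ factors in each product exceed one.

*Proof.* Fix $j$. Call $x_p\ne x_j$ *near* if $|x_p-x_j|<16\pi r$, and *far* otherwise. A near point has $|p-j|<r$, so there are at most $2r$ of them. We multiply three kinds of functions. Each equals one at $x_j$ and is the Fourier transform of a measure.

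- For each residue class of indices modulo $r$, the far points of the class together with $x_j$ are $16\pi r$-separated. By (5.1) and duality, there is such a function that vanishes at these far points and whose measure has support in $[-\frac1{8r},\frac1{8r}]$ and total variation at most $\sqrt2$.
- For each near point, take $\sin(\tau(x-x_p))/\sin(\tau(x_j-x_p))$ with $\tau=1/(32r)$. Its measure has support in $[-\tau,\tau]$ and total variation at most $16\pi r/|x_p-x_j|$.
- Finally, take $8\int_{-1/16}^{1/16}e^{it(x-x_j)}dt$.

The product vanishes at every $x_p\ne x_j$. It has the form $2\int_I\phi(t)e^{ixt}dt$, with
$$|\phi|\le4\cdot2^{r/2}\prod_{p\ne j}\max\Big(1,\frac{16\pi r}{|x_p-x_j|}\Big).$$
Thus $|c_j|\le\|\phi\|_\infty\|\sum_pc_pe^{ix_pt}\|_{L^2(I)}$. Square this and sum over $j$. ∎

**Lemma 5.3.** Let $\nu=\sum_{j=1}^n\delta_{x_j}$ with distinct $x_j$. Call $\sup_{|t|\le1}|\mathcal F\hat\nu-\mathcal F\nu|$ the error of a measure $\hat\nu$.

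(a) If $w_r\le\ell$, some positive measure with fewer than $n$ atoms has error at most $\ell^r/r!$.

(b) If $w_{n-1}\le\ell$, some positive measure with $n-1$ atoms has error at most $(2e\ell/m)^m$, where $m=2n-2$.

(c) If $w_{n-1}\le\ell$, some positive measure with $n$ atoms, one of them at $\min_jx_j-\ell$, has error at most $(2e\ell/m)^m$, where $m=2n-1$.

*Proof.* By the Hermite–Genocchi formula, divided differences of order $m$ of $x\mapsto e^{itx}$ have modulus at most $1/m!$ when $|t|\le1$.

(a) Let $\sum c_j\delta_{x_j}$ be the divided difference functional on $r+1$ points in an interval of length $\ell$. Its coefficient $c_*$ of largest modulus satisfies $|c_*|\ge\ell^{-r}$. Take $\hat\nu=\nu-c_*^{-1}\sum c_j\delta_{x_j}$.

(b) Take the Gauss quadrature rule of $\nu$ with $n-1$ nodes. It is exact in degree $2n-3$, and its nodes lie in the convex hull of the $x_j$. Hermite interpolation at the doubled nodes bounds the error by $n\ell^m/m!$.

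(c) Take the Gauss–Radau rule with the prescribed node. It is exact in degree $2n-2$, and its other $n-1$ nodes lie in the convex hull. Interpolation with these other nodes doubled bounds the error by $2n\ell^m/m!$.

In (b) and (c) the prefactor is at most $2^m$, and $m!\ge(m/e)^m$. ∎

### 5.2 Projections of separated sets

In Lemmas 5.4–5.6, $X=\{z_1,\dots,z_n\}\subset\mathbb R^k$ is 1-separated and $v$ is a uniform unit vector. The first two lemmas are discrete forms of the classical energy and Fourier arguments for projections; see [13].

**Lemma 5.4.** For $1\le r<n$ and $w>0$,
$$\Pr\big(w_r(X,v)\le w\big)\le C_k\,w\,n^{2-1/k}r^{-2}.\tag{5.3}$$
With probability at least $3/4$, we have both $w_1(X,v)\ge c_kn^{-2+1/k}$ and $w_r(X,v)\ge c_kn^{1/k}(r/n)^3$ for all $1\le r<n$.

*Proof.* For $u\ne0$ we have $\Pr(|v\cdot u|\le w)\le C_kw/|u|$. By comparing volumes, the $i$-th nearest neighbour of a point of $X$ is at distance at least $c_ki^{1/k}$. So the expected number of pairs whose projections are within $w$ is at most $C_kwn^{2-1/k}$. If $w_r(X,v)\le w$, there are at least $r^2/2$ such pairs. This proves (5.3).

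For $w=c\,n^{1/k}(r/n)^3$, the right side of (5.3) is $C_kcr/n$. Its sum over dyadic $r<n$ is at most $1/8$ if $c$ is small. Monotonicity in $r$ handles the other values of $r$. One more application of (5.3), with $r=1$, finishes the proof. ∎

**Lemma 5.5.** Let $k\ge3$. With probability at least $3/4$, every interval of length $w=n^{-1/2+1/k}$ contains at most $C_k\sqrt n$ of the numbers $v\cdot z_j$.

*Proof.* Put $F(\omega)=\sum_je^{iz_j\cdot\omega}$. The Fejér kernel $\int_{-1}^1(1-|t|)e^{ixt}dt$ is nonnegative and exceeds $1/2$ on $[-1,1]$. Hence every such interval contains at most $2w\int_{-1/w}^{1/w}|F(tv)|dt$ projections. The mean of this bound is
$$C_kw\int_{|\omega|\le1/w}|F(\omega)|\,|\omega|^{1-k}d\omega.$$

The ball $|\omega|\le n^{-1/k}$ contributes at most $C_kn^{1-1/k}$ to the integral. A Gaussian majorant and the separation of $X$ give
$$\int_{|\omega|\le T}|F|^2\le C_kT^k\sum_{p,j}e^{-T^2|z_p-z_j|^2/4}\le C_kn(T^k+1).$$
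By the Cauchy–Schwarz inequality, the shell $T/2<|\omega|\le T$ contributes at most $C_k\sqrt n\,(T+T^{1-k/2})$. We sum over dyadic $T$ between $n^{-1/k}$ and $2/w$. As $k\ge3$, the mean is at most $C_k(\sqrt n+wn^{1-1/k})=2C_k\sqrt n$. Markov's inequality completes the proof. ∎

For the plane we need two known theorems.

**Well-spaced incidence estimate** (Guth, Solomon and Wang [6, Theorem 1.1], in dual form). *Let $\eta>0$ and $1\le K\le\delta^{-1}$. Let $P$ be a $K^{-1}$-separated subset of a unit square. Let $\mathcal L$ be a family of lines with $\delta$-separated directions, each within distance $\delta$ of at least $s$ points of $P$. If $s\ge C_\eta\max(1,\delta^{1-\eta}K^2)$, then*
$$\#\mathcal L\le C_\eta\delta^{-\eta}K^4s^{-3}.\tag{5.4}$$

The theorem in [6] counts the $s$-rich $\delta$-balls of about $K^2$ well-spaced $\delta$-tubes. The form above follows by enlarging $P$ to a maximal separated set and applying point–line duality.

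**Two-ends Furstenberg inequality** (Wang and Wu [18, Theorem 2.1]). *There is an absolute constant $A\ge1$ with the following property. Let $0<\varepsilon_2<\varepsilon_1<1$, and let $\mathcal L$ be a family of lines with $\delta$-separated directions. For $l\in\mathcal L$, let $E(l)$ be a union of $\delta$-discs contained in the unit disc and in the $\delta$-neighbourhood of $l$. Suppose that $|E(l)|\ge\lambda\delta$, and that $|E(l)\cap J|\le\delta^{\varepsilon_2}|E(l)|$ for every piece $J$ of this neighbourhood of length $\delta^{\varepsilon_1}$. Then*
$$\Big|\bigcup_lE(l)\Big|\ge c_{\varepsilon_1,\varepsilon_2}\,\delta^{A\varepsilon_1}\lambda^{1/2}\sum_l|E(l)|.\tag{5.5}$$

Neither theorem applies directly, because $X$ can have any diameter and different directions can be obstructed at different scales. We use (5.5) for scales above $\sqrt n$ and (5.4) for scales below it.

**Lemma 5.6.** Let $k=2$ and $0<\varepsilon<1$. For $n\ge n_0(\varepsilon)$ and every integer $1\le r\le\sqrt n$,
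$$\Pr\big(w_r(X,v)\le r^3n^{-3/2-\varepsilon}\big)\le\tfrac14.$$

*Proof.* Constants in this proof may depend on $\varepsilon$, and $n$ is large. Put $w=r^3n^{-3/2-\varepsilon}$, so that $n^{-5/2}\le w\le n^{-\varepsilon}$. If $r\le n^{\varepsilon/2}$, then (5.3) bounds the probability by $Cn^{-\varepsilon/2}$. So assume $r>n^{\varepsilon/2}$, and put
$$\eta=\frac\varepsilon{100A},\qquad s=rn^{-3\eta}.$$

*Step 1: choice of a scale.* We discard the vectors for which two points at distance at least $n^2$ project within $w$ of each other. They have measure at most $Cw$.

For each remaining $v$ with $w_r(X,v)\le w$, fix $r+1$ points of $X$ in a strip of width $w$ orthogonal to $v$. They have diameter less than $n^2$. Choose a dyadic number $\ell\ge1$ and a subset $T_v$ of these points, of diameter at most $\ell$, so as to maximize $\ell^{-\eta}\#T_v$. Maximality gives $\ell\le2n^2$ and $\#T_v\ge s$. It also gives
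$$\#T'\le(2\rho)^\eta\,\#T_v\quad\text{if }T'\subset T_v,\quad\operatorname{diam}T'\le\rho\ell,\quad\rho\ell\ge1.\tag{5.6}$$

There are $O(\log n)$ values of $\ell$. Fix one and put $\delta=w/(10\ell)$, so that $n^{-5}\le\delta\le n^{-\varepsilon}$. Let $\mathcal V$ be a maximal $\delta$-separated set of the directions assigned to $\ell$, with $v$ and $-v$ identified. All directions assigned to $\ell$ lie in a set of measure at most $C\delta\#\mathcal V$. It therefore suffices to prove
$$\delta\,\#\mathcal V\le Cn^{-\varepsilon/4}.\tag{5.7}$$

Tile the plane by half-open squares $Q$ of side $\ell$. Let $X_Q$ be the part of $X$ in $Q$ and its eight neighbours. Then $\sum_Q\#X_Q=9n$ and $\#X_Q\le C\ell^2$. Assign each $v\in\mathcal V$ to a tile with $T_v\subset X_Q$. Translate each $X_Q$, together with its assigned strips, so that $Q$ is centred at the origin. The directions remain $\delta$-separated.

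*Step 2: the case $\ell>\sqrt n$.* Rescale by $1/(10\ell)$. Let $l_v$ be the central line of the strip of $v$. Let $E(l_v)$ be the union of the $\delta$-discs centred at the orthogonal projections onto $l_v$ of the points of $T_v$.

These discs are disjoint, because the rescaled points are $\delta/w$-separated and lie within $\delta/2$ of $l_v$. So $|E(l_v)|\ge s\delta^2$. Every disc lies within $2\delta$ of one of the $9n$ translated points, so the union of all the sets $E(l_v)$ has area at most $Cn\delta^2$.

The discs that meet a piece of length $\delta^\eta$ come from a subset of $T_v$ of original diameter at most $20\delta^\eta\ell$. Since $20\delta^\eta\ell\ge n^{1/2-5\eta}\ge1$, (5.6) bounds their proportion by $(40\delta^\eta)^\eta\le\delta^{\eta^2/2}$. Thus (5.5) applies with $\varepsilon_1=\eta$, $\varepsilon_2=\eta^2/2$ and $\lambda=s\delta$. It gives
$$n\delta^2\ge c\,\delta^{A\eta}(s\delta)^{1/2}s\delta^2\,\#\mathcal V.$$
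Consequently,
$$\delta\,\#\mathcal V\le Cn^{10A\eta}\Big(\frac{n^2w}{\ell r^3}\Big)^{1/2}\le Cn^{10A\eta-\varepsilon/2},$$
which implies (5.7).

*Step 3: the case $\ell\le\sqrt n$.* We need a form of (5.4) that is linear in the number of points. Estimates of this kind appear in [4]; we obtain one by superposing tiles.

Divide the tiles with $X_Q\ne\emptyset$ greedily into at most $10n/\ell^2$ groups, each carrying at most $C\ell^2$ points. Within a group, move each centred $X_Q$, with its strips, by an independent uniform vector in $[0,\ell]^2$. A unit lattice square receives at most four points from each $X_Q$, and at most $C$ points in expectation from the whole group. Only $O(n)$ unit squares can be reached. By the Chernoff bound, the translations can be chosen so that each square receives $O(\log n)$ points.

Using the four parity classes of unit squares, split the points of the group into $m=O(\log n)$ sets, each 1-separated. Every strip of the group contains at least $s/m$ points of one of these sets.

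Rescale by $1/(10\ell)$ and take $K=10\ell\le\delta^{-1}$. Since $r^2\le n$,
$$\delta^{1-\eta}K^2\le10n^{5\eta}w\ell\le10n^{5\eta-\varepsilon}r.$$
This is $o(s/m)$, and $s/m\to\infty$. Hence (5.4) applies to each of the $m$ sets, with $s/m$ in place of $s$. Summing over the sets and the groups gives
$$\delta\,\#\mathcal V\le C\delta\cdot\frac n{\ell^2}\cdot m\cdot\delta^{-\eta}\ell^4\Big(\frac ms\Big)^3\le Cm^4n^{14\eta}\,\frac{wn\ell}{r^3}\le Cm^4n^{14\eta-\varepsilon}.$$
This proves (5.7) and the lemma. ∎

The last lemma shows that Lemma 5.6 is essentially sharp. It is related to Wolff's lattice example for Furstenberg sets [19]. To keep the points well separated, we use projective images of randomly shifted square grids.

**Lemma 5.7.** For every integer $1\le r\le c\sqrt{n/\log n}$, there is a 1-separated set $X\subset\mathbb R^2$ of $n$ points such that
$$w_r(X,v)\le Cr^3\Big(\frac{\log n}n\Big)^{3/2}\quad\text{for every unit vector }v.$$

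*Proof.* Let $N\ge r+1$ be an integer, and put $Q=\lfloor N/(r+1)\rfloor\ge N/(4r)$. On $R=[N,2N]\times[-4N,4N]$, define
$$\Phi(x,y)=\Big(\frac{Ny}x,\frac{N^2}x\Big).$$
The image of $R$ is the trapezoid $N/2\le u_2\le N$, $|u_1|\le4u_2$. On it, the inverse map $(N^2/u_2,\,Nu_1/u_2)$ is 10-Lipschitz. Hence, for $\zeta\in[0,1)^2$, the set $X_\zeta=10\,\Phi((\mathbb Z^2+\zeta)\cap R)$ is 1-separated. It has at most $13N^2$ points.

Fix $\theta\in[-1,1]$ and choose $\zeta$ uniformly. For coprime $1\le a\le b\le Q$, consider the event
$$\operatorname{dist}(b\zeta_2-a\zeta_1-b\theta N,\ \mathbb Z)\le\tfrac12Q^{-2}.$$
There are at least $Q^2/4$ such events, each of probability $Q^{-2}$. They are pairwise independent, because distinct pairs $(a,b)$ are linearly independent. By the second moment inequality, at least one occurs with probability at least $1/5$.

When one occurs, there is a number $\gamma$ with $|\gamma|\le\frac12Q^{-2}$ such that the line $by-ax=b\theta N+\gamma$ meets $\mathbb Z^2+\zeta$ in a progression with difference $(b,a)$. As $(r+1)b\le N$, some $r+1$ consecutive terms have $x\in[N,2N]$, and these terms lie in $R$. At these points,
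$$(1,-\theta)\cdot\Phi(x,y)=\frac{N(y-\theta N)}x=\frac{Na}b+\frac{N\gamma}{bx}.$$
Since $x$ varies by $rb$, this quantity varies by at most $|\gamma|r/N\le8r^3/N^3$.

Now take $J=\lceil30\log N\rceil$ independent shifts and an $N^{-4}$-net of at most $3N^4$ values of $\theta$. Since $3N^4(4/5)^J<1$, the shifts can be chosen so that every value in the net is served by one of them. Replacing an arbitrary $\theta$ by its nearest net point changes the variation by at most $N^{-3}$. Thus, for each unit vector $v$ parallel to $(1,-\theta)$ with $|\theta|\le1$, one of the sets satisfies $w_r(X_\zeta,v)\le90r^3/N^3$.

Add the rotations of these $J$ sets by $\pi/2$, which serve the remaining directions. Translate all $2J$ sets far apart. Their union is 1-separated and has at most $26JN^2$ points. Finally, take $N=\lfloor c'\sqrt{n/\log n}\rfloor$, with $c'$ so small that this number is at most $n$, and take $c=c'/3$. Adding distant points gives exactly $n$ points. ∎

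## References

[1] S. Chen and A. Moitra. Algorithmic foundations for the diffraction limit. arXiv:2004.07659.

[2] D. L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23, 1992.

[3] C. Dossal, V. Duval and C. Poon. Sampling the Fourier transform along radial lines. arXiv:1612.06752.

[4] Y. Fu, S. Gan and K. Ren. An incidence estimate and a Furstenberg type estimate for tubes in $\mathbb R^2$. *J. Fourier Anal. Appl.* 28, 2022.

[5] É. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

[6] L. Guth, N. Solomon and H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29, 2019. arXiv:1904.05468.

[7] W. Huang, K. Li and P. Liu. Generalized Hankel/Toeplitz matrix for array signal processing. arXiv:2609.03325.

[8] W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.

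[9] W. Li and W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Appl. Comput. Harmon. Anal.* 51, 2021.

[10] P. Liu and H. Ammari. Nearly optimal resolution estimate for the two-dimensional super-resolution and a new algorithm for direction of arrival estimation with uniform rectangular array. arXiv:2205.07115.

[11] P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. *IEEE Trans. Inform. Theory* 67, 2021.

[12] P. Liu and H. Zhang. Mathematical theory of computational resolution limit in multi-dimensions. arXiv:2103.11632.

[13] P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

[14] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *Proc. STOC*, 2015.

[15] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2) 8, 1974.

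[16] K. Ren and H. Wang. Furstenberg sets estimate in the plane. arXiv:2308.08819.

[17] E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica* 3, 1983.

[18] H. Wang and S. Wu. Restriction estimates using decoupling theorems and two-ends Furstenberg inequalities. arXiv:2411.08871.

[19] T. Wolff. Recent work connected with the Kakeya problem. In *Prospects in Mathematics*, American Mathematical Society, 1999.
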